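# Time consistency of convex order monotone risk measures on finite scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite scenario trees which branch more than once and have arbitrary positive probabilities. We ask which monetary risk measures, monotone with respect to the convex order, are compositions of one-step risk measures. For trees with at least four scenarios we characterize these risk measures, and give a necessary and sufficient condition on the tree and its probabilities for all of them to be entropic. In the coherent case the classification also covers trees with three scenarios, where an exceptional family appears.

*Keywords:* Multistage stochastic programming; Time consistency; Scenario trees; Convex order; Coherent risk measures; Entropic risk measure

## 1. Introduction

Suppose that the uncertainty in a multistage decision problem is described by a finite scenario tree, with scenarios $\Omega=\{1,\dots,n\}$ having probabilities $p_i=P(\{i\})>0$. The total cost of a policy is a vector $Z\in\mathbb R^n$, and policies are compared by a risk measure $\varrho:\mathbb R^n\to\mathbb R$. We will refer to the following conditions.

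(A1) *Monotonicity:* $\varrho(Z')\le\varrho(Z)$ whenever $Z'\le Z$.

(A2) *Translation equivariance:* $\varrho(0)=0$ and $\varrho(Z+a)=\varrho(Z)+a$ for $a\in\mathbb R$.

(A3) *Convexity:* $\varrho$ is a convex function.

(A4) *Positive homogeneity:* $\varrho(aZ)=a\varrho(Z)$ for $a\ge0$.

A risk measure is called *monetary* if it satisfies (A1)–(A2), *convex* if it satisfies (A1)–(A3), and *coherent* [2] if it satisfies (A1)–(A4). It is *law invariant* if $\varrho(Z)$ depends only on the distribution of $Z$.

A time consistent formulation is obtained by attaching to every node a monetary risk measure on its children, and evaluating $Z$ by backward recursion (cf. [13]). We call $\varrho$ *decomposable* if it arises in this way. The one-step measures may differ from node to node, and need not be convex or law invariant.

The basic examples are the *entropic* risk measures. For a nonempty $B\subset\Omega$ let
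$$\mathsf{Ent}_\gamma(Z|B):=\gamma^{-1}\log\mathbb E[e^{\gamma Z}|B],\qquad \gamma\in(0,\infty),$$
and let $\mathsf{Ent}_0(Z|B):=\mathbb E[Z|B]$ and $\mathsf{Ent}_\infty(Z|B):=\max_{i\in B}Z_i$. We omit $B$ if $B=\Omega$. By the tower property, $\mathsf{Ent}_\gamma$ is decomposable on every tree for every $\gamma\in[0,\infty]$.

Shapiro [14, Theorem 2.1] considered the three-stage tree in which every nonterminal node has the same number $k\ge3$ of equally likely children. He proved that a law invariant composition of law invariant coherent risk measures on this tree is the expectation or the max-measure. He also observed [14, Remark 2] that the statement fails for unequal probabilities, since for generic probabilities every function on $\mathbb R^n$ is law invariant.

That observation does not settle the question for the risk measures used in practice, such as the Average Value-at-Risk
$$\mathsf{AVaR}_\alpha(Z)=(1-\alpha)^{-1}\int_\alpha^1F_Z^{-1}(u)\,du .$$
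These are defined for all bounded distributions, and not only for those which occur on the given tree. Write $Z'\preceq_{cx}Z$ if $\mathbb E[\phi(Z')]\le\mathbb E[\phi(Z)]$ for all convex $\phi:\mathbb R\to\mathbb R$, and consider the condition

(A5) *Convex order monotonicity:* $\varrho(Z')\le\varrho(Z)$ whenever $Z'\preceq_{cx}Z$.

Monetary risk measures with this property are studied in [11]. A convex risk measure on $\mathbb R^n$ satisfies (A5) exactly when it has a law invariant convex extension to an atomless space. For convex risk measures and equal probabilities, (A5) is just law invariance (see Lemma 2.1). Thus (A5) carries the hypothesis of [14] over to general probabilities.

The other rigidity results known to us use either a rich probability space or many filtrations. Kupper and Schachermayer [10] showed that relevant, law invariant, time consistent risk measures on a standard filtered space with infinite horizon are entropic, with negative $\gamma$ allowed. Beiglböck, Pesenti and Sylvestre [3, Theorem 2.15] proved that two atomless periods suffice. For convex risk measures with additional sensitivity and continuity properties, the two-period result is due to Föllmer [6, Theorem 3.4]. The theorems of [3,10] do not assume (A5), but they do not apply to a finite tree.

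Finite spaces are covered by Cohen [5], who requires consistency of a coherent risk measure for all filtrations, and by Werner [16], who derives expected utility from risk aversion and the sure thing principle for all events. For equal probabilities and strictly monotone functions the problem is close to the classical theory of bisymmetric means [1]. Approximation by decomposable risk measures on a given tree is studied in [8].

We work with one fixed tree which branches more than once, and with arbitrary probabilities. Permutation arguments are then unavailable. For monetary risk measures satisfying (A5) we obtain the following.

* For $n\ge4$ we characterize the decomposable ones (Theorem 2.1).
* For $n\ge4$ we determine exactly when all decomposable ones are entropic (Theorem 2.2). This holds for all probabilities if no scenario is completely revealed at the first branching. It also holds for all trees with equally likely scenarios.
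* Under (A4) we treat every $n\ge3$ (Theorem 2.3). Apart from an explicit family of three-scenario trees, the conclusion of [14] holds if and only if some least likely scenario is not completely revealed at the first branching.

## 2. Main result

Consider the first node of the tree which has $m\ge2$ children. Let $A_1,\dots,A_m$ be the sets of scenarios passing through these children; we call them *branches*. A decomposable risk measure has the form
$$\varrho(Z)=\rho_0\big(\rho_1(Z_{A_1}),\dots,\rho_m(Z_{A_m})\big),\tag{2.1}$$
where $\rho_0,\dots,\rho_m$ are monetary and $Z_B$ is the restriction of $Z$ to $B$.

Let $U$ be the union of the branches with at least two scenarios, and let $S:=\Omega\setminus U$. Thus $S$ consists of the scenarios which are completely revealed at the first branching. *We assume throughout that $U\neq\emptyset$.* Otherwise the tree branches only once, and every monetary risk measure is decomposable. We write $\mathbf 1_i$ for the indicator of scenario $i$.

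We use two standard facts. First, a monetary risk measure is Lipschitz continuous. Hence it is differentiable almost everywhere (a.e.), and its gradient is a probability vector.

Second, let $\mathcal K$ be the polytope of stochastic $n\times n$ matrices $K$ with $p^{\mathsf T}K=p^{\mathsf T}$. Then $Z'\preceq_{cx}Z$ if and only if $Z'=KZ$ for some $K\in\mathcal K$ (see [4] and [12, Chapter 14]). The matrix with entries $K^*_{ji}:=p_iK_{ij}/p_j$ also belongs to $\mathcal K$, and $\mathbb E[D\,(KZ)]=\mathbb E[(K^*D)\,Z]$. Consequently, for a compact set $\mathfrak A$ of probability densities,
$$K\mathfrak A\subset\mathfrak A\ \text{ for all }K\in\mathcal K\quad\Longrightarrow\quad Z\mapsto\max_{D\in\mathfrak A}\mathbb E[DZ]\ \text{ satisfies (A5)}.\tag{2.2}$$

The first lemma collects essentially known facts which explain (A5).

**Lemma 2.1.** *A convex (coherent) risk measure $\varrho$ on $\mathbb R^n$ satisfies (A5) if and only if it is the restriction of a law invariant convex (coherent) risk measure on $L_\infty(\Omega\times[0,1])$. If all $p_i$ are equal, this holds if and only if $\varrho$ is law invariant.*

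**Proof.** On an atomless space, law invariant convex risk measures are monotone in the convex order; see [9] and [7, Section 4.5]. Conversely, let $\varrho$ satisfy (A5), and take its dual representation $\varrho(Z)=\sup_D\{\mathbb E[DZ]-\varrho^*(D)\}$ over densities $D$. Define
$$\hat\varrho(X):=\sup_D\Big\{\int_0^1F_D^{-1}(u)F_X^{-1}(u)\,du-\varrho^*(D)\Big\}.$$
This risk measure is law invariant and convex, and is coherent if $\varrho$ is. For $X=Z\in\mathbb R^n$ the integral is at least $\mathbb E[DZ]$. It equals $\mathbb E[D\tilde Z]$, where $\tilde Z$ is a copy of $Z$ on $\Omega\times[0,1]$ comonotone with $D$. Averaging $\tilde Z$ over $[0,1]$ gives $Z'\preceq_{cx}Z$, and $\mathbb E[D\tilde Z]-\varrho^*(D)\le\varrho(Z')\le\varrho(Z)$. Hence $\hat\varrho(Z)=\varrho(Z)$.

Condition (A5) always implies law invariance. For equal probabilities $\mathcal K$ is the convex hull of the permutation matrices, so the converse follows from convexity. □

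In the next two lemmas $\varrho$ is a decomposable risk measure satisfying (A5), not necessarily convex. Fix a branch $A$ with $|A|\ge2$, and let $\rho$ be the corresponding risk measure in (2.1). Let $F(t,z)$ be the value of $\varrho$ at the vector equal to the constant $t$ on $A$ and to $z$ on $A^c$. Then $F$ is monetary and
$$\varrho(Z)=F\big(\rho(Z_A),Z_{A^c}\big).\tag{2.3}$$
Define
$$\mathcal W:=\{W\in\mathbb R^A:\rho(W)=0\},\qquad \tau:=\sup\{W_i:W\in\mathcal W,\ i\in A\}\in[0,\infty].$$
Note that $\tau=0$ if and only if $\rho$ is the max-measure.

**Lemma 2.2.** *If $\tau=0$, then for every $j\notin A$ we have $\partial_jF=0$ a.e. on $\{z_j<t\}$.*

*If $\tau>0$, then there is a bounded nondecreasing function $f:\mathbb R\to[0,\infty)$, with $f(0-)>0$, such that the following hold with $\ell(w):=\int_0^wf(x)\,dx$.*

(a) $\mathcal W=\{W:\sum_{i\in A}p_i\ell(W_i)=0\}$.

(b) $\sum_{i\in A}p_if(W_i-)\le1\le\sum_{i\in A}p_if(W_i+)$ *for all* $W\in\mathcal W$.

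(c) *For every $j\notin A$ we have $\partial_jF(t,z)=p_jf(z_j-t)\,\partial_tF(t,z)$ a.e. on $\{z_j-t<\tau\}$.*

**Proof.** We first show that $\rho(Y)\ge\mathbb E[Y|A]$ for $Y\in\mathbb R^A$. Suppose that $\delta:=\mathbb E[Y|A]-\rho(Y)>0$. By (A5), averaging over $A$ does not increase $\varrho$. Applying this to $(Y+a,0)$, $a\in\mathbb R$, gives $F(t+\delta,0)\le F(t,0)$ for all $t$. But (A5) also gives $\varrho\ge\mathbb E$, so $F(t,0)\ge tP(A)\to\infty$ as $t\to\infty$, a contradiction.

The set $\mathcal W$ is the image of $\mathbb R^A$ under $Y\mapsto Y-\rho(Y)$, so it is connected and contains $0$. Taking $Y=a\mathbf 1_i$ with $a\to\infty$ and using the inequality just proved, we see that the coordinates of its points are unbounded below. They therefore fill an interval with endpoints $-\infty$ and $\tau$.

Differentiability of $\rho$ is preserved by adding constants. Hence the set $\mathcal W^*$ of points of $\mathcal W$ at which $\rho$ is differentiable is dense in $\mathcal W$. Put
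$$\Gamma:=\big\{\big(W_i,\ \partial_i\rho(W)/p_i\big):W\in\mathcal W^*,\ i\in A\big\}.$$
The first coordinates of the points of $\Gamma$ are dense in $(-\infty,\tau)$.

If $Z_i>Z_j$, then $Z-\varepsilon(\mathbf 1_i/p_i-\mathbf 1_j/p_j)\preceq_{cx}Z$ for small $\varepsilon>0$. Thus $\partial_i\varrho(Z)/p_i\ge\partial_j\varrho(Z)/p_j$ if $\varrho$ is differentiable at $Z$. This is the weighted form of the Schur–Ostrowski condition (cf. [12]). Apply it to $Z=(W+t,z)$, with $W\in\mathcal W^*$, and use the chain rule in (2.3). At every point of differentiability of $F$ we obtain
$$(w+t-z_j)\big(a\,\partial_tF(t,z)-\partial_jF(t,z)/p_j\big)\ge0,\qquad (w,a)\in\Gamma,\ j\notin A.\tag{2.4}$$
What makes (2.4) useful is that $(w,a)$ and $(t,z)$ can be chosen independently.

If $\tau=0$, then $(w,0)\in\Gamma$ for all $w<0$. For $z_j<t$ choose $w\in(z_j-t,0)$ in (2.4) to get $\partial_jF=0$.

Now let $\tau>0$. Let $(w,a),(w',a')\in\Gamma$ with $w'<w$. Choose a point of differentiability of $F$ with $w'<z_j-t<w$ for all $j\notin A$. By (2.4),
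$$a'\,\partial_tF\le\partial_jF/p_j\le a\,\partial_tF,\qquad j\notin A.$$
Here $\partial_tF>0$, since otherwise the whole gradient would vanish. Hence $a'\le a$. Define
$$f(x):=\sup\{a:(w,a)\in\Gamma,\ w<x\}\quad\text{for }x\le\tau,\tag{2.5}$$
and $f(x):=1/\min_{i\in A}p_i$ for $x>\tau$. Then $f$ is bounded and nondecreasing, and
$$f(w-)\le a\le f(w+)\quad\text{for all }(w,a)\in\Gamma.\tag{2.6}$$

For a.e. $(t,z)$ the number $z_j-t$ is a continuity point of $f$. If it is also less than $\tau$, let $w$ tend to it from both sides in (2.4). This proves (c).

For $W\in\mathcal W^*$, property (b) follows from (2.6), because the partial derivatives of $\rho$ sum to one. It extends to $\mathcal W$ since $f(\cdot-)$ is lower and $f(\cdot+)$ is upper semicontinuous.

To prove (a), consider the Lipschitz function $\Psi(Y):=\sum_{i\in A}p_i\ell(Y_i-\rho(Y))$. Let $\rho$ and $\Psi$ be differentiable at $Y$. By (2.6), $\partial_i\rho(Y)/p_i$ is a subgradient of the convex function $\ell$ at $Y_i-\rho(Y)$. Therefore
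$$\Psi(Y+d)-\Psi(Y)\ge\nabla\rho(Y)^{\mathsf T}d-\big(\rho(Y+d)-\rho(Y)\big)=o(\|d\|).$$
So $\nabla\Psi=0$ a.e., and $\Psi\equiv\Psi(0)=0$. This is the inclusion "$\subset$" in (a).

By (b) at $W=0$ we have $f(0+)>0$, so $\ell>0$ on $(0,\infty)$. Some $W\in\mathcal W$ has a positive coordinate, so $\ell$ must also take a negative value. Hence $f(0-)>0$, and $\ell<0$ on $(-\infty,0)$.

Finally, suppose that $\sum_ip_i\ell(Y_i)=0$. Then $\max_iY_i\ge0$. So the nonincreasing function $a\mapsto\sum_ip_i\ell(Y_i-a)$ is strictly decreasing near $0$, and vanishes only at $0$. As it vanishes at $\rho(Y)$, we get $Y\in\mathcal W$. □

**Remark 1.** Property (a) says that $\rho$ is a shortfall risk measure [7] with the convex loss function $\ell$. Thus convexity of $\rho$ is a consequence of the assumptions. On atomless spaces, a link between dynamic consistency and shortfall risk was established by Weber [15].

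**Lemma 2.3.** *If $\tau>0$ and $n\ge4$, then there is $\gamma\in[0,\infty)$ such that $f(w)=e^{\gamma w}/P(A)$ for all $w<\tau$.*

**Proof.** Since $n\ge4$, either $|A^c|\ge2$ or $|A|\ge3$.

*Case 1: $|A^c|\ge2$.* Let $G(z):=F(0,z)$, so that $F(t,z)=t+G(z-t)$. The partial derivatives of $F$ sum to one, so Lemma 2.2(c) gives
$$\partial_jG(z)=\frac{p_jf(z_j)}{1+\sum_{k\notin A}p_kf(z_k)}\quad\text{for a.e. }z\in(-\infty,\tau)^{A^c}.\tag{2.7}$$
Take distinct $j,k\notin A$. By Fubini's theorem we can fix the remaining coordinates so that, for a.e. $(x,y)=(z_j,z_k)\in(-\infty,\tau)^2$,
$$\partial_xG=\frac{p_jf(x)}{b+p_jf(x)+p_kf(y)},\qquad \partial_yG=\frac{p_kf(y)}{b+p_jf(x)+p_kf(y)},\tag{2.8}$$
with a constant $b\ge1$. Fix $\bar x\in(0,\tau)$. For a.e. $y<\tau$,
$$G(\bar x,y)-G(0,y)=\Phi(f(y)),\quad\text{where}\quad\Phi(v):=\int_0^{\bar x}\frac{p_jf(x)\,dx}{b+p_jf(x)+p_kv}.$$
The left hand side is Lipschitz in $y$. The derivative $\Phi'$ is negative and bounded away from zero on $[0,\sup f]$. So $f$ is Lipschitz on a subset of $(-\infty,\tau)$ of full measure and, being monotone, on the whole interval.

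We may now differentiate (2.8). Equality of the mixed distributional derivatives gives $f(x)f'(y)=f(y)f'(x)$ a.e. Fixing a suitable $x>0$ we obtain $f'=\gamma f$ a.e., with $\gamma\ge0$. Thus $f(w)=f(0)e^{\gamma w}$. Lemma 2.2(b) at $W=0$ gives $f(0)=1/P(A)$.

*Case 2: $|A|\ge3$.* Let $\theta:=\inf\{w:f(w)>0\}$ and $\underline u:=\inf\ell$. Both belong to $[-\infty,0)$. The function $\ell$ is an increasing homeomorphism of $(\theta,\infty)$ onto $(\underline u,\infty)$. On the latter interval put $g:=f\circ\ell^{-1}$, and let
$$V:=\Big\{u\in(\underline u,\infty)^A:\sum_{i\in A}p_iu_i=0\Big\}.$$
This is a relatively open convex subset of a hyperplane. By Lemma 2.2(a),(b),
$$\sum_{i\in A}p_ig(u_i)=1\tag{2.9}$$
for every $u\in V$ whose coordinates are continuity points of $g$, and hence a.e. on $V$.

Take distinct $i,j,k\in A$. Differentiate (2.9), as a distribution on $V$, along $\mathbf 1_i/p_i-\mathbf 1_j/p_j$ and then along $\mathbf 1_i/p_i-\mathbf 1_k/p_k$. Only the $i$-th term survives, so $g''=0$ on the open interval $I_i:=\{u_i:u\in V\}$. Being monotone, $g$ is affine on all of $I_i$. Each $I_i$ contains $0$, and therefore
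$$g(v)=\kappa+\gamma v\quad\text{on }\textstyle\bigcup_iI_i,$$
where $\gamma\ge0$, and $\kappa=1/P(A)$ by (2.9) at $u=0$.

Let $w\in(\theta,\tau)$, $w\ne0$. There are $W\in\mathcal W$ and $i\in A$ with $W_i/w>1$. Then $\ell(w)=\lambda\ell(W_i)$ for some $\lambda\in(0,1)$. The vector $(\lambda\ell(W_j))_{j\in A}$ lies in $V$, so $\ell(w)\in I_i$. It follows that $\ell'=f=\kappa+\gamma\ell$ on $(\theta,\tau)$, that is, $f(w)=\kappa e^{\gamma w}$ there.

It remains to show that $\theta=-\infty$. Suppose that $\theta$ is finite, so that $\underline u=\ell(\theta)$. Fix $i\in A$ and define $y>0$ by
$$p_i\underline u+(P(A)-p_i)\ell(y)=0.$$
By Lemma 2.2(a), the vector $W$ with $W_i=\theta-1$ and all other coordinates equal to $y$ lies in $\mathcal W$. We can slightly increase one of those coordinates and decrease another without leaving $\mathcal W$, so $y<\tau$. Thus $f$ is continuous at all coordinates of $W$, and Lemma 2.2(b) gives
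$$1=(P(A)-p_i)(\kappa+\gamma\ell(y))=1-p_i(\kappa+\gamma\underline u)=1-p_i\kappa e^{\gamma\theta},$$
a contradiction. □

For $Z\in\mathbb R^n$ put
$$M(Z):=\max_{i\in U}Z_i,\qquad L(Z):=\{j\in\Omega:Z_j\le M(Z)\}\supset U.$$
Let $Z^\gamma$ be the vector which equals the constant $\mathsf{Ent}_\gamma(Z|L(Z))$ on $L(Z)$ and coincides with $Z$ elsewhere. In particular $Z^\infty=\max\{Z,M(Z)\}$. Recall that for nonconstant $Z$ the function $\gamma\mapsto\mathsf{Ent}_\gamma(Z)$ is strictly increasing on $[0,\infty]$.

**Theorem 2.1.** *Let $n\ge4$ and $U\ne\emptyset$, and let $\varrho$ be a monetary risk measure satisfying (A5). Then $\varrho$ is decomposable if and only if there is $\gamma\in[0,\infty]$ such that*
$$\varrho(Z)=\varrho(Z^\gamma)\quad\text{for all }Z\in\mathbb R^n.\tag{2.10}$$
*In that case $\varrho(Z)=\mathsf{Ent}_\gamma(Z)$ whenever $Z$ attains its maximum in $U$. Moreover $\gamma$ is unique, $\rho_k=\mathsf{Ent}_\gamma(\cdot|A_k)$ for $k=1,\dots,m$, and $\varrho=\mathbb E$ if $\gamma=0$.*

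**Proof.** If $Z$ attains its maximum in $U$, then $Z^\gamma$ is the constant $\mathsf{Ent}_\gamma(Z)$. So (2.10) gives the stated value of $\varrho(Z)$, and this determines $\gamma$.

Let $\varrho$ be decomposable, and fix a branch $A$ with $|A|\ge2$. We claim that there is $\gamma=\gamma_A$ with $\rho=\mathsf{Ent}_\gamma(\cdot|A)$ and with the following property:

(∗) For every $Z$, and $L:=\{j:Z_j\le\max_{i\in A}Z_i\}$, replacing $Z$ on $L$ by the constant $\mathsf{Ent}_\gamma(Z|L)$ does not change $\varrho(Z)$.

If $\tau=0$, take $\gamma=\infty$. By Lemma 2.2 and continuity of $F$, the coordinates $z_j<t$ can be raised to $t$, one at a time, without changing $F(t,z)$. This is (∗).

If $\tau>0$, take $\gamma$ from Lemma 2.3. For $w\le\tau$ we have $P(A)\ell(w)=(e^{\gamma w}-1)/\gamma$, which is read as $w$ if $\gamma=0$. Lemma 2.2(a), applied to $Y-\rho(Y)$, gives $\rho(Y)=\mathsf{Ent}_\gamma(Y|A)$. If $\gamma=0$, then $\rho$ is the conditional mean and so $\tau=\infty$. Lemma 2.2(c) then shows that $\partial_tF=P(A)$ and $\partial_jF=p_j$ a.e. Hence $\varrho=\mathbb E$, and (∗) holds.

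Suppose that $0<\gamma<\infty$. Fix $Z$, and hence $L$, and introduce the variables
$$x_0:=P(A)e^{\gamma t},\qquad x_j:=p_je^{\gamma z_j},\quad j\in L\setminus A.$$
The conditions $z_j-t<\tau$, $j\in L\setminus A$, define an open convex cone $O$ in the positive orthant of these variables. Lemma 2.2(c) becomes
$$\partial F/\partial x_j=\partial F/\partial x_0\quad\text{a.e. on }O\times\mathbb R^{\Omega\setminus L}.$$
As $F$ is locally Lipschitz in the new variables, it depends on $x\in O$ only through $x_0+\sum_jx_j$. By continuity this extends to the positive vectors in the closure of $O$.

The point $(t,z)=(\rho(Z_A),Z_{A^c})$ gives such a vector, since $Z_j-t\le\max_{i\in A}Z_i-\rho(Z_A)\le\tau$ for $j\in L$. The modified cost in (∗) gives a vector in $O$. Both vectors have coordinate sum $\sum_{i\in L}p_ie^{\gamma Z_i}$. This proves the claim.

Let $A'$ be another branch with at least two scenarios, and take $i\in A$. The nonconstant vector $Z=-\mathbf 1_i$ attains its maximum in both $A$ and $A'$. By (∗), $\mathsf{Ent}_{\gamma_A}(Z)=\varrho(Z)=\mathsf{Ent}_{\gamma_{A'}}(Z)$, so $\gamma_A=\gamma_{A'}$. Now (2.10) follows by applying (∗) to a branch in $U$ on which $M(Z)$ is attained.

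Conversely, suppose that (2.10) holds. Let $\bar Z$ equal $\mathsf{Ent}_\gamma(Z|A_k)$ on $A_k$, $k=1,\dots,m$. We show that $\varrho(Z)=\varrho(\bar Z)$. For $\gamma=\infty$ this follows from $Z^\infty=\bar Z^\infty$.

For $\gamma<\infty$, join $Z$ to $\bar Z$ by the path which is affine in the variables $e^{\gamma Z_i}$ (in the variables $Z_i$ if $\gamma=0$). Along this path the coordinates in $S$ and the value $\mathsf{Ent}_\gamma(\cdot|U)$ stay fixed, and the set $L(\cdot)$ changes only finitely many times. Between the changes the vector $(\cdot)^\gamma$ is constant. By (2.10) and continuity, $\varrho$ is constant along the path.

Thus (2.1) holds with $\rho_k=\mathsf{Ent}_\gamma(\cdot|A_k)$, and with $\rho_0$ the restriction of $\varrho$ to vectors constant on branches. Each $\rho_k$ is decomposable on its subtree, so $\varrho$ is decomposable. □

The only freedom left by Theorem 2.1 concerns costs whose worst outcomes all lie in $S$. Whether this freedom can be used depends on the following condition.

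(R) *For every nonempty $C\subset S$ there are pairwise disjoint sets $B_c\subset\Omega$, $c\in C$, with $P(B_c)=p_c$, at least one of which meets $U$.*

**Theorem 2.2.** *Let $n\ge4$ and $U\neq\emptyset$. The following are equivalent.*

(i) *Every decomposable monetary risk measure satisfying (A5) equals $\mathsf{Ent}_\gamma$ for some $\gamma\in[0,\infty]$.*

(ii) *Every decomposable convex risk measure satisfying (A5) equals $\mathsf{Ent}_\gamma$ for some $\gamma\in[0,\infty]$.*

(iii) *Condition (R) holds.*

**Proof.** Clearly (i) implies (ii).

Assume (R), and let $\varrho$ and $\gamma$ be as in Theorem 2.1. We prove $\varrho(Z)=\mathsf{Ent}_\gamma(Z)$ by induction over the finitely many possible values of $h(Z):=P(\Omega\setminus L(Z))$. The case $h(Z)=0$ is part of Theorem 2.1.

Otherwise apply (R) to $C:=\Omega\setminus L(Z)$. Put $y:=\mathsf{Ent}_\gamma(Z|L(Z))$, and note that $Z_c>y$ for $c\in C$. Let $Z'$ equal $Z_c$ on $B_c$, $c\in C$, and $y$ elsewhere. Then $Z'$ has the same distribution as $Z^\gamma$, so
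$$\varrho(Z')=\varrho(Z),\qquad\mathsf{Ent}_\gamma(Z')=\mathsf{Ent}_\gamma(Z).$$
Choose $d\in C$ such that $B_d$ meets $U$. Then $M(Z')\ge Z_d>y$, so $\Omega\setminus L(Z')\subset\bigcup_{c\ne d}B_c$. Hence $h(Z')\le h(Z)-p_d$, and the induction hypothesis applies to $Z'$. This proves (i).

Now suppose that (R) fails for a set $C$. We construct a counterexample to (ii). Let $\bar D$ be a probability density which takes distinct positive values at the points of $C$ and vanishes elsewhere. Consider the polytope $\mathfrak A:=\{K\bar D:K\in\mathcal K\}$ and the relative entropy $H(D):=\mathbb E[D\log D]$. Note that $H(\bar D)>0$.

For $D=K\bar D$, Jensen's inequality gives $H(D)\le H(\bar D)$. Equality requires $D_i=\bar D_j$ whenever $K_{ij}>0$, and then $D$ and $\bar D$ have the same distribution. In that case the sets $B_c:=\{i:D_i=\bar D_c\}$, $c\in C$, are disjoint and have probabilities $p_c$. By the choice of $C$ none of them meets $U$, so $D$ vanishes on $U$.

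Let $\mathfrak A_0$ be the set of vertices $D$ of $\mathfrak A$ with $H(D)=H(\bar D)$. Choose $\eta\in(0,H(\bar D))$ such that $H\le\eta$ at all other vertices, and define
$$\varrho(Z):=\max\Big\{\mathsf{Ent}_1(Z),\ \max_{D\in\mathfrak A}\mathbb E[DZ]-\eta\Big\}.\tag{2.11}$$
This is a convex risk measure, and it satisfies (A5) by (2.2).

The Gibbs inequality $\mathbb E[DZ]-H(D)\le\mathsf{Ent}_1(Z)$ shows that $\mathfrak A$ can be replaced by $\mathfrak A_0$ in (2.11). The second term then depends only on $Z_S$. Hence $\varrho$ is decomposable, with $\rho_k=\mathsf{Ent}_1(\cdot|A_k)$ and a convex $\rho_0$.

Since $\varrho=\mathsf{Ent}_1$ near the origin, $\varrho$ can be entropic only if $\varrho=\mathsf{Ent}_1$ everywhere. But for $Z=\log(\bar D+\varepsilon)$ and $\varepsilon\downarrow0$ we have $\mathsf{Ent}_1(Z)\to0$, while $\mathbb E[\bar DZ]-\eta\to H(\bar D)-\eta>0$. So (ii) fails. □

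**Remark 2.** Condition (R) is easy to check in the main cases.

* If $S=\emptyset$, then $n\ge4$ and (R) holds for all probabilities.
* If every $p_c$, $c\in S$, is the probability of a subset of $U$, then (R) holds: use that subset for one element of $C$, and take $B_c=\{c\}$ for the others. This covers equal probabilities. For $|S|=1$ this condition is also necessary.
* If $S\ne\emptyset$ and distinct events have distinct probabilities, then (R) fails.

The only positively homogeneous entropic measures are $\mathsf{Ent}_0$ and $\mathsf{Ent}_\infty$. So, by Lemma 2.1, the first case already contains [14, Theorem 2.1]. It also covers binary trees, and it does not require the one-step measures to be law invariant or coherent.

Under positive homogeneity the criterion is different, and we can include $n=3$. In that case we label the scenarios so that $U=\{1,2\}$.

**Theorem 2.3.** *Let $U\ne\emptyset$, and let $\varrho$ be a monetary risk measure satisfying (A4) and (A5). Then $\varrho$ is decomposable if and only if one of the following holds.*

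(i) $\varrho=\mathbb E$.

(ii) $\varrho(Z)=\varrho(\max\{Z,M(Z)\})$ *for all $Z$.*

(iii) *$n=3$, $p_1=p_2$, and for $s:=p_3/p_1$ and some $r\in(1,s-1]$,*
$$\varrho(Z)=\max\Big\{\frac{\Lambda+sZ_3}{r+1+s},\ \frac{\Lambda+rsZ_3}{r+1+rs}\Big\},\qquad\Lambda:=r\max\{Z_1,Z_2\}+\min\{Z_1,Z_2\}.\tag{2.12}$$

*Every function in (iii) is coherent and satisfies (A5).*

*Moreover, the expectation and the max-measure are the only decomposable coherent risk measures satisfying (A5) if and only if $\min_{i\in U}p_i=\min_{i\in\Omega}p_i$ and we are not in the case $n=3$, $p_1=p_2<1/4$.*

**Proof.** The measures (i)–(iii) are decomposable. For (ii), note that $\max\{Z,M(Z)\}$ depends only on the maxima of $Z$ over the branches.

Conversely, let $\varrho$ be decomposable. For $a>0$ we have $\mathsf{Ent}_\gamma(aZ)=a\,\mathsf{Ent}_{a\gamma}(Z)$. So if $n\ge4$, Theorem 2.1 and (A4) give $\gamma\in\{0,\infty\}$, which is (i) or (ii).

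Let $n=3$ and $A=\{1,2\}$. If $\tau=0$, Lemma 2.2 gives (ii). Suppose that $\tau>0$. For $Y\ge0$ we have $\varrho(Y,0)=\rho(Y)F(1,0)$, with $F(1,0)\ge P(A)>0$. By this and (A2), $\rho$ is positively homogeneous. Thus $\Gamma$ is invariant under positive scaling of its first coordinate. It follows that $\tau=\infty$ and, by (2.5), that $f$ equals a constant $\kappa_-$ on $(-\infty,0)$ and a constant $\kappa_+$ on $(0,\infty)$, with $0<\kappa_-\le\kappa_+$.

By Lemma 2.2(a), $\mathcal W$ contains points with the sign patterns $(+,-)$ and $(-,+)$. So Lemma 2.2(b) gives
$$p_1\kappa_++p_2\kappa_-=p_1\kappa_-+p_2\kappa_+=1.$$
If $\kappa_+=\kappa_-$, then Lemma 2.2(a),(c) yield $\varrho=\mathbb E$. Otherwise $p_1=p_2$. With $r:=\kappa_+/\kappa_->1$ we then have $p_3\kappa_-=s/(r+1)$ and $p_3\kappa_+=rs/(r+1)$. Lemma 2.2(a),(c) give
$$\rho(Z_1,Z_2)=\frac{\Lambda}{r+1},\qquad F(t,z)=\frac{t+p_3\kappa_\pm z}{1+p_3\kappa_\pm},$$
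where the sign is that of $z-t$. This is (2.12).

We now show that (2.12), with $r>1$, satisfies (A5) if and only if $s\ge r+1$. Put $N_1:=r+1+s$ and $N_2:=r+1+rs$. Direct calculation gives
$$\frac{s+r-1}{N_1}\le\frac{rs}{N_2}\iff s\ge r+1,\qquad\frac{rs-r+1}{N_2}\ge\frac s{N_1}\iff s\ge\frac{r+1}r.\tag{2.13}$$

Suppose that (A5) holds. We have $\varrho(\mathbf 1_3)=rs/N_2$, and every $[0,1]$-valued $Z'$ with mean $p_3$ satisfies $Z'\preceq_{cx}\mathbf 1_3$. If $s\le1$, then $Z'=(s,0,0)$ has $\varrho(Z')\ge rs/N_1>rs/N_2$, a contradiction. So $s>1$. Now $Z'=(1,0,1-1/s)$ has $\varrho(Z')\ge(s+r-1)/N_1$, and (2.13) gives $s\ge r+1$.

Conversely, let $s\ge r+1$. The function (2.12) equals $\max_{D\in\mathfrak A}\mathbb E[DZ]$, where $\mathfrak A$ is the set of densities satisfying
$$D_1\le rD_2,\qquad D_2\le rD_1,\qquad s/N_1\le p_3D_3\le rs/N_2.$$
In particular it is coherent. The vertices of $\mathfrak A$ are $(r,1,1)/(p_1N_1)$, $(r,1,r)/(p_1N_2)$, and the two vectors obtained from these by exchanging the first two coordinates. By (2.2) and symmetry, it suffices to show that $KD\in\mathfrak A$ for the two displayed vertices $D$ and all $K\in\mathcal K$.

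The coordinates of $KD$ are averages of those of $D$, so the first two constraints hold. Since $p_3K_{3j}\le p_j$, we have $K_{31},K_{32}\le1/s$. Therefore $p_3(KD)_3$ lies in
$$\Big[\frac s{N_1},\frac{s+r-1}{N_1}\Big]\quad\text{or}\quad\Big[\frac{rs-r+1}{N_2},\frac{rs}{N_2}\Big],$$
respectively. By (2.13) the third constraint holds as well.

It remains to prove the last assertion. Family (iii) is nonempty exactly when $n=3$, $p_1=p_2$ and $s>2$, that is, $p_1=p_2<1/4$. Its members satisfy $p_3<\varrho(\mathbf 1_3)<1$, so they are neither the expectation nor the max-measure.

Suppose that some $i\in U$ is a least likely scenario, and let $\varrho$ satisfy (ii). Then $\varrho(\mathbf 1_j)=1$ for all $j\in U$. For $c\in S$ we have
$$\mathbf 1_i\le\mathbf 1_i+(1-p_i/p_c)\mathbf 1_c\preceq_{cx}\mathbf 1_c,$$
so $\varrho(\mathbf 1_c)=1$ too. If $Z$ attains its maximum at $j$, then $Z\ge\min Z+(\max Z-\min Z)\mathbf 1_j$. Hence $\varrho(Z)=\max Z$.

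Finally, suppose that $p_c<\beta:=\min_{i\in U}p_i$ for some $c\in S$. Since $P(Z\ge M(Z))\ge\beta$, the coherent risk measure $\mathsf{AVaR}_{1-\beta}$ satisfies (ii). It satisfies (A5) by Lemma 2.1. Its value at $\mathbf 1_c$ is $p_c/\beta\in(p_c,1)$, so it is neither the expectation nor the max-measure. □

**Remark 3.** An instance of (iii) is given by $p=(1/5,1/5,3/5)$ and $r=2$. Its second-stage risk measure is not entropic, so the assumption $n\ge4$ cannot be dropped from Theorem 2.1.

Theorem 2.3 also shows that $\mathsf{AVaR}_\alpha$, $\alpha\in(0,1)$, is decomposable if and only if $1-\alpha\le\min_{i\in U}p_i$. Indeed, $\mathsf{AVaR}_\alpha(\mathbf 1_j)=\min\{1,p_j/(1-\alpha)\}$. This excludes (i). It also excludes (iii), where $\varrho(\mathbf 1_1)$ and $\varrho(\mathbf 1_3)$ are less than one and are not proportional to $p_1$ and $p_3$. Case (ii) requires $\varrho(\mathbf 1_j)=1$ for $j\in U$, which is the stated inequality. Sufficiency follows as at the end of the proof.

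**Remark 4.** Condition (A5) cannot be replaced by monotonicity with respect to first order stochastic dominance. Suppose that distinct events have distinct probabilities, and take $Q\ne P$ so close to $P$ that it orders the events in the same way. Then $\mathbb E_Q$ is coherent, decomposable and monotone with respect to first order dominance under $P$. It is not entropic with respect to $P$.

The finite result has a consequence for atomless spaces. Under (A5), consistency on a single event can replace the two atomless periods required in [3].

**Corollary 2.1.** *Let $\varrho$ be a monetary risk measure satisfying (A5) on $L_\infty$ of an atomless probability space, for example a law invariant convex one. Suppose that for one event $A$ with $0<P(A)<1$ there is a monetary risk measure $\rho$ on $L_\infty(A)$ such that*
$$\varrho(Z)=\varrho\big(\rho(Z_A)\mathbf 1_A+Z\mathbf 1_{A^c}\big)\quad\text{for all }Z.$$
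*Then $\varrho=\mathsf{Ent}_\gamma$ for some $\gamma\in[0,\infty]$, where $\mathsf{Ent}_\infty$ is the essential supremum.*

**Proof.** Every finite partition has a refinement in which $A$ is a union of at least three cells, and each cell outside $A$ has the probability of some union of cells inside $A$. To obtain it, first cut $A^c$ into cells of probability at most $P(A)$, and then refine $A$. Null cells are discarded.

Regard the cells of such a partition as the scenarios of a tree with $U=A$ as a single branch. By Theorem 2.2 and Remark 2, the restriction of $\varrho$ to this tree is entropic. The parameter $\gamma$ is determined by $\varrho(\mathbf 1_A)$, so it does not depend on the partition. Hence $\varrho=\mathsf{Ent}_\gamma$ on simple functions, and by Lipschitz continuity on $L_\infty$. □

## 3. Concluding remarks

The rigidity found in [14] does not depend on equal probabilities or on symmetry of the tree, once law invariance is expressed by convex order monotonicity. Consider a tree which branches more than once and has at least four scenarios. On it, a decomposable risk measure satisfying (A5) is entropic on all costs attaining their maximum in $U$, and condition (R) decides whether it must be entropic everywhere. In the coherent case the deciding feature is the position of the least likely scenarios, apart from the three-scenario family (2.12). We have not classified risk measures on the three-scenario tree which are not positively homogeneous.
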